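# Shannon's Formula Is the Only Smooth Rate Function That Guarantees Pure Equilibria in Channel Selection Games with Two Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the parallel multiple access channel in which each transmitter selfishly selects one channel and the receiver treats interference as noise. A pure Nash equilibrium (NE) is known to exist when bandwidth $B$ and signal-to-interference-plus-noise ratio $\gamma$ yield the rate $B\log(1+\gamma)$. We ask which other laws $Bf(\gamma)$ give the same guarantee. If all bandwidths are equal, every strictly increasing $f$ does. Now allow two different bandwidths, in any fixed ratio, and let $f$ be twice continuously differentiable on $[0,\infty)$ with $f(0)=0$ and $f'>0$. We prove that a pure NE exists for all network sizes and channel gains if and only if $f$ is a multiple of $\log(1+\gamma)$. For every other such $f$, deciding existence is NP-complete for sparse networks whose signal-to-noise ratios lie in a suitable finite set. For the gap law $\log(1+\gamma/\Gamma)$ with any $\Gamma>1$, existence already fails with four transmitters and four channels.

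## I. Introduction

A parallel multiple access channel (MAC) consists of several transmitters, one receiver and a set of orthogonal frequency bands. In the channel selection (CS) game, each transmitter puts all its power in the band that maximizes its own rate. Perlaza, Lasaulce and Debbah [1], building on [2], analyze this game for arbitrary bandwidths $B_s$ and the rates $B_s\log(1+\gamma)$, where $\gamma$ is the signal-to-interference-plus-noise ratio (SINR). Their starting point is that the game has an exact potential [3], and hence a pure Nash equilibrium (NE).

The potential comes from the chain rule for Gaussian capacities, and practical links do not follow Shannon's formula exactly. A standard model replaces it by $\log(1+\gamma/\Gamma)$, where $\Gamma>1$ is the gap of the coding scheme [4]. With equal bandwidths the change is harmless, because a transmitter only compares SINRs. With unequal bandwidths, say 20 and 40 MHz, a transmitter trades SINR against bandwidth, and the shape of the rate function matters. Which rate functions still guarantee an equilibrium? To our knowledge, this question has not been asked.

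Questions of this type have been studied for congestion games. Harks and Klimm [5], [6] and Gairing and Klimm [7] characterize the cost functions that guarantee a pure NE. Gopalakrishnan, Marden and Wierman [8] show that potentials are necessary in cost sharing games. These results, like the counterexample of Milchtaich [9], use strategies made of several resources or freely chosen player-specific costs. Neither is available in the parallel MAC, where a player uses one channel and a single gain determines both its signal and the interference it causes.

The closest work concerns proportional sharing, which is the noiseless limit of the CS game with $f(\gamma)=\gamma/(1+\gamma)$. Gusev et al. [10] conjectured that this game always has a pure NE. Xu et al. [11] gave a counterexample with some zero weights. Siialov, Suzdaltsev and Zhukov [12] gave one with positive weights, six players and four resources. Those counterexamples concern a single function.

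Our contributions are the following. They hold for rate functions $f\in C^2[0,\infty)$ with $f(0)=0$ and $f'>0$, and for any two prescribed distinct bandwidths.

- Every CS game has a pure NE if and only if $f$ is a multiple of $\log(1+\gamma)$ (Theorem 1).
- For every other $f$, deciding existence is NP-complete over a suitable finite set of signal-to-noise ratios (SNRs). This holds with at most two usable channels per transmitter and three possible users per channel (Theorem 2).
- For every gap $\Gamma>1$, there is a game with four transmitters, four channels and no pure NE (Theorem 3).

The proof lets transmitters pass a bit to one another through interference. Such simulations are familiar from local search [13], but here they must be almost lossless, since $f$ may be arbitrarily close to Shannon's formula. We identify a quantity that governs which signals can be converted into which. We then show that, unless $f$ is Shannon's formula, some closed loop increases it. The idea of tying an additive quantity to a convertibility relation is borrowed from axiomatic thermodynamics [14].

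Sec. II presents the models and Sec. III the tools. Sec. IV contains the main results, Sec. V gives a numerical example, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Models

### A. System Model

There are $K$ transmitters and $S$ channels. Channel $s$ has bandwidth $B_s$ and noise power $N_0B_s$. Transmitter $k$ has power $p_{k,\max}$ and gain $g_{k,s}\ge0$ on channel $s$, so its SNR there is $a_{k,s}=p_{k,\max}g_{k,s}/(N_0B_s)$. Since the gains are arbitrary, so is the nonnegative matrix $(a_{k,s})$.

If transmitter $j$ uses channel $s_j$, the SINR that transmitter $k$ obtains, or would obtain, on channel $s$ is
$$\gamma_{k,s}=\frac{a_{k,s}}{1+\sum_{j\ne k:\,s_j=s}a_{j,s}}.$$

**Definition 1 (Rate function).** A rate function is a function $f\in C^2[0,\infty)$ with $f(0)=0$ and $f'>0$ on $[0,\infty)$.

No concavity is assumed, and $f(\infty)=\sup f$ may be finite.

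### B. Game Model

The *value* of channel $s$ to player $k$ is $B_sf(\gamma_{k,s})$. It does not depend on $s_k$. The utility of a player is the value of the channel it uses. Up to a constant factor, $f(\gamma)=\log(1+\gamma)$ gives the CS game of [1].

**Definition 2 (Pure NE).** A profile $(s_1,\dots,s_K)$ is a pure NE if every player uses a channel of maximum value.

For $\beta>1$, let $\mathcal G(f,\beta)$ be the class of these games in which every $B_s\in\{1,\beta\}$. Channel $s$ is *usable* by $k$ if $a_{k,s}>0$. A player with a usable channel never selects an unusable one at an NE. A game is *sparse* if each player has at most two usable channels and each channel is usable by at most three players.

## III. Auxiliary Results

### A. Known Results

**Proposition 1** ([1], [2]). *If $f(\gamma)=\kappa\log(1+\gamma)$ with $\kappa>0$, the game has the exact potential*
$$\kappa\sum_sB_s\log\Big(1+\sum_{k:\,s_k=s}a_{k,s}\Big),$$
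*and therefore a pure NE.*

With equal bandwidths, all strictly increasing $f$ induce the same preferences. Proposition 1 then gives a pure NE for each of them.

### B. Intervals and Their Worth

Fix $\beta>1$ and a rate function $f$, scaled so that $f'(0)=1$. Put $\rho(\gamma)=\gamma f'(\gamma)$.

An *interval* is a set $[l,h]$ with $0<l<h$. We call $l$ its bottom and $h$ its top. We write $I\Subset J$ if $I$ lies in the interior of $J$. For $b\in\{1,\beta\}$ and $x,y>0$, let
$$I_b(x,y)=\Big[\,bf\Big(\frac{x}{1+y}\Big),\ bf(x)\Big].$$
Its endpoints are the values of a channel of bandwidth $b$ to a player of SNR $x$, with and without an interferer of SNR $y$.

The map $(x,y)\mapsto I_b(x,y)$ is a homeomorphism onto the open set $\mathcal I_b$ of intervals with top less than $bf(\infty)$. Exchanging the two players gives a continuous involution of $\mathcal I_b$,
$$R_b\,I_b(x,y)=I_b(y,x).$$

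For $x\le y$, define
$$E(x,y)=E(y,x)=\int_0^x\rho\Big(\frac{x+y-2t}{1+t}\Big)\frac{dt}{1+t}=\int_{\frac{y-x}{1+x}}^{x+y}\frac{\rho(\gamma)}{2+\gamma}\,d\gamma .\tag{1}$$
The *worth* of $I=I_b(x,y)$ at bandwidth $b$ is $E_b(I)=bE(x,y)$. It is positive, continuous and invariant under $R_b$. For Shannon's formula it equals the length of $I$. We also use
$$r([l,h])=\frac hl-1,\qquad \Lambda([l,h])=h\,\rho\Big(\frac hl-1\Big).$$

**Proposition 2 (Rigidity).** *Suppose that $E_b(I)\le E_{b'}(J)$ whenever $b,b'\in\{1,\beta\}$, $I\in\mathcal I_b$, $J\in\mathcal I_{b'}$ and $I\subseteq J$. Then $f(\gamma)=\log(1+\gamma)$.*

The proof is given in Appendix A.

### C. Circuits

A number $v$ *reads* 0 on $I=[l,h]$ if $v\le l$, and reads 1 if $v\ge h$. The barred copy $\bar I$ is the same interval with the two readings exchanged. A *port* is a member of $\mathcal I_\beta$, barred or not. Enlarging or shrinking a port does not change whether it is barred.

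A *circuit* is a finite set of channels of bandwidth $1$ or $\beta$, each usable by at most three players. Its players are of three kinds.

- An *inner* player has two usable channels.
- An *input* player has one usable channel and an outside option of prescribed value.
- An *output* player has one usable channel, where it is present or absent arbitrarily.

A placement of the input and inner players is *stable* if each of them uses an option of maximum value.

**Definition 3 (Conversion).** For lists of ports $\mathbf I=(I_i)$ and $\mathbf J=(J_j)$, write $\mathbf I\succ\mathbf J$ if the following holds. There are a circuit with one input player per $I_i$ and one output player per $J_j$, ports $I_i^-\Subset I_i$ and $J_j^+\Supset J_j$, and placements $\pi_0,\pi_1$ such that, wherever the output players are:

(a) If every outside value reads $z$ on its $I_i^-$, then $\pi_z$ is the unique stable placement. In $\pi_z$, the value of each output player's channel to that player reads $z$ on its $J_j^+$.

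(b) In every placement, stable or not, each of these output values reads 0 or 1 on its $J_j^+$.

The next result is the main tool of the paper.

**Proposition 3 (Conversion of worth).** *Let $I_i\in\mathcal I_{b_i}$ and $J_j\in\mathcal I_{b'_j}$ be finitely many ports, barred in any way, with $b_i,b_j'\in\{1,\beta\}$. If*
$$\sum_iE_{b_i}(I_i)>\sum_jE_{b'_j}(J_j),$$
*then $\mathbf I\succ\mathbf J$.*

The proof is given in Appendix B.

## IV. Existence of Equilibria and Special Cases

### A. The Characterization

**Theorem 1.** *Let $f$ be a rate function and let $\beta>1$. The following are equivalent.*

1. *$f(\gamma)=\kappa\log(1+\gamma)$ for some $\kappa>0$.*
2. *Every game in $\mathcal G(f,\beta)$ has an exact potential.*
3. *Every game in $\mathcal G(f,\beta)$ has a pure NE.*
4. *Every sparse game in $\mathcal G(f,\beta)$ has a pure NE.*

*Proof.* Proposition 1 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. Suppose that statement 1 fails, and scale $f$ so that $f'(0)=1$. By Proposition 2, there are intervals with
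$$I\subseteq J,\qquad E_b(I)>E_{b'}(J).\tag{2}$$
Proposition 3 gives $I\succ J$ and $I\succ\bar J$. Since $I\subseteq J$, it follows that $I\succ I$ and $I\succ\bar I$.

Take disjoint circuits for these two relations, and identify the output player of each with the input player of the other. The result is a sparse game.

Suppose it has a pure NE. By (b), the output value of the second circuit reads some bit $z$ on $I$. By (a), the output value of the first circuit then reads $z$ on $I$. By (a) again, the output value of the second circuit reads $1-z$ on $I$. This is a contradiction. ∎

**Corollary 1.** *Let $\beta>1$, and let $f$ be a rate function that is not a multiple of $\log(1+\gamma)$. Then, for some $K$, $S$ and bandwidths in $\{1,\beta\}$, the game with independent Rayleigh fading has no pure NE with positive probability.*

*Proof.* A game without a pure NE has a strictly improving deviation at each of its finitely many profiles. These deviations remain improving under small changes of the gains, including small increases of the zero gains. The joint density of the gains is positive on the positive orthant. ∎

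### B. Deciding Existence

A surplus in (2), however small, can be accumulated and used to drive arbitrary Boolean networks.

**Theorem 2.** *Let $\beta>1$, and let $f$ be a rate function that is not a multiple of $\log(1+\gamma)$. There is a finite set $\mathcal A\subset[0,\infty)$, depending on $f$ and $\beta$, for which the following problem is NP-complete: given a sparse game in $\mathcal G(f,\beta)$ with all SNRs in $\mathcal A$, decide whether it has a pure NE.*

The proof is given in Appendix C.

### C. The Case of an SNR Gap

The games in Theorem 1 may be very large. For the gap law there is a small one.

**Theorem 3.** *Let $\Gamma>1$, $\beta>1$ and $f(\gamma)=\log(1+\gamma/\Gamma)$. Then $\mathcal G(f,\beta)$ contains a game with $K=S=4$ and no pure NE.*

*Proof.* Channels 1, 2 and 3 have bandwidth $\beta$, and channel 4 has bandwidth 1. An SINR $\gamma$ on a wide channel gives the same rate as the SINR
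$$\mu(\gamma)=\Gamma\big((1+\gamma/\Gamma)^\beta-1\big)$$
on the narrow one. With rows indexed by players, take
$$(a_{k,s})=\begin{pmatrix}a&0&0&y\\ g&d&0&0\\ a-1&0&u&0\\ 0&0&v&x\end{pmatrix},$$
where the parameters are positive and satisfy
$$\frac g{1+a}<d<\frac ga,\tag{3}$$
$$\frac{a-1}{1+g}<\frac u{1+v},\qquad u<\frac{a-1}{1+a},\tag{4}$$
$$(1+y)\,\mu\Big(\frac v{1+u}\Big)<x<\mu(v),\tag{5}$$
$$\mu(1)<y,\qquad \frac y{1+x}<\mu\Big(\frac a{1+g}\Big).\tag{6}$$

Consider an NE. By (3), player 2 is on channel 1 exactly when player 1 is not. By (4), player 3 is on channel 1 exactly when player 2 is not. By (5), player 4 is on channel 3 exactly when player 3 is not. This leaves the profiles $(1,2,1,3)$ and $(4,1,3,4)$. By (6), player 1 gains by leaving either of them.

It remains to choose the parameters. Since $\Gamma>1$, strict convexity of $(1+t)^\beta$ gives $\mu(1)<2^\beta-1$. Hence there are $u<1$ and $y>\mu(1)$ with $1+y<(1+u)^\beta$.

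As $v\to\infty$, the ratio $\mu(v)/\mu(v/(1+u))$ tends to $(1+u)^\beta$. So (5) has a solution $x$ for all large $v$, and $x$ grows like $v^\beta$. Since $\mu(\gamma)\ge\gamma$, we can fix $v$ so large that also $y/(1+x)<\mu(u/(1+v))$.

Finally, choose $a$ with $(a-1)/(1+a)>u$, put $g=a(1+v)/u-1$, and choose $d$ as in (3). Then (4) and (6) hold. ∎

### D. The Role of the Assumptions

If $f^{1/m}$ is a rate function for some $m>0$, then $\mathcal G(f,\beta)$ and $\mathcal G(f^{1/m},\beta^{1/m})$ describe the same preferences. Theorem 1 therefore also shows that existence fails for sigmoidal laws such as $(1-e^{-\gamma})^m$.

Some regularity at $\gamma=0$ is necessary. Let
$$F(\xi)=\xi\exp\big(\varepsilon\sin(2\pi\log\xi/\log\beta)\big),$$
with $\varepsilon>0$ so small that $F'>0$, and let $f(\gamma)=F(\log(1+\gamma))$ with $f(0)=0$. This function is continuous, and smooth except at $0$. For $b\in\{1,\beta\}$ we have $bf(\gamma)=F(b\log(1+\gamma))$. So $f$ induces the same preferences as Shannon's formula, and a pure NE always exists.

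## V. Numerical Example

Take a gap $\Gamma=4$ (about 6 dB), three 40 MHz channels and one 20 MHz channel. Then $\mu(\gamma)=2\gamma+\gamma^2/4$. Let
$$(a_{k,s})=\begin{pmatrix}20&0&0&2.3\\ 2100&102&0&0\\ 19&0&0.9&0\\ 0&0&95&2400\end{pmatrix}.$$
The conditions of Theorem 3 can be checked by hand.

| Condition | Check |
|---|---|
| (3) | $100<102<105$ |
| (4) | $19/2101<0.9/96$ and $0.9<19/21$ |
| (5) | $3.3\cdot725=2392.5<2400<2446.25$ |
| (6) | $2.25<2.3$ and $2.3/2401<\mu(20/2101)$ |

This network has no pure NE, although no SNR exceeds 34 dB. With capacity-achieving codes, the same network has one by Proposition 1.

## VI. Conclusions

Once two bandwidths are available, the guarantee of a pure NE in the CS game singles out Shannon's formula among the rate functions of Definition 1. For every other such function, existence can fail and is NP-hard to decide. Convergence guarantees for learning algorithms that rest on the potential should therefore not be assumed to extend to practical rate laws with unequal bandwidths.

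These are worst-case statements. We have not estimated the probability of failure under fading, nor the size of the smallest counterexample for a general $f$.

## Appendix A: Proof of Proposition 2

This appendix turns the hypothesis into a functional equation and solves it.

Let $I=[l,h]\in\mathcal I_1$. The hypothesis with $J=I$ gives $E_1(I)=E_\beta(I)$, and by definition $E_\beta(I)=\beta E_1(I/\beta)$. Hence $E_1(I)=\beta^nE_1(\beta^{-n}I)$ for all $n\ge0$.

Write $\beta^{-n}I=I_1(x_n,y_n)$. Since $f'(0)=1$, we have $\beta^nx_n\to h$ and $y_n\to h/l-1$. The first integral in (1) then gives $E_1(I)=\Lambda(I)$. That is,
$$f(x)\,\rho\Big(\frac{f(x)}{f(x/(1+y))}-1\Big)=E(x,y)\qquad(x,y>0).\tag{7}$$
Decreasing $l$ with $h$ fixed enlarges $I$, so the hypothesis also shows that $\rho$ is nondecreasing. In particular $f'(\gamma)\ge\rho(1)/\gamma$ for $\gamma\ge1$, and $f$ is unbounded.

We claim that $\rho$ is bounded. Put $y=x>1$ in (7). Using $f(x/(1+x))<f(1)$ and the second integral in (1), we obtain
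$$f(x)\,\rho\Big(\frac{f(x)}{f(1)}-1\Big)\le\int_0^{2x}\frac{\rho(\gamma)}{2+\gamma}\,d\gamma\le\min\{f(2x),\ \rho(2x)\log(1+x)\}.$$
Suppose $\rho$ is unbounded. The first bound gives $f(2x)/f(x)\to\infty$, and hence $f(x)/x\to\infty$. Then $f(x)/f(1)-1\ge2x$ for large $x$, and the second bound gives $f(x)\le\log(1+x)$. This is a contradiction.

Thus $\rho$ has a finite positive limit $\rho_\infty$. Letting $y\to\infty$ in (7) gives $f(x)\rho_\infty=\rho_\infty\log(1+x)$. ∎

## Appendix B: Proof of Proposition 3

This appendix builds a few elementary circuits, uses them to cut intervals into small pieces, and converts the pieces one at a time.

### Step 1: Rules

A relation $\mathbf I\succ\mathbf J$ survives each of the following operations:

- perturbing the ports slightly;
- enlarging a left port or shrinking a right port;
- exchanging barred and unbarred on all ports at once;
- deleting a right port, by deleting its player;
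- adding a left port, by giving its player a private channel whose value is interior to the port.

Relations can also be *composed*:
$$\mathbf X\succ(\mathbf I,\mathbf Y)\ \text{ and }\ (\mathbf I,\mathbf X')\succ\mathbf Z\quad\Longrightarrow\quad(\mathbf X,\mathbf X')\succ(\mathbf Z,\mathbf Y).$$
To see this, identify the output players for $\mathbf I$ in the first circuit with the corresponding input players of the second. On input $z$, the first circuit has the unique stable placement $\pi_z$, wherever these players are. Their values in it read $z$, and these are their outside values in the second circuit. So the second circuit also has a unique stable placement, with the required outputs. Property (b) is inherited.

### Step 2: Elementary circuits

Write $\mathbf I\sqsupseteq\mathbf J$ if $\mathbf I^+\succ\mathbf J^-$ whenever $I_i^+\Supset I_i$ and $J_j^-\Subset J_j$ for all $i,j$. This relation is preserved when the ports converge to ports.

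**Lemma 1.** *Let $I=I_b(x,y)$.*

1. *$I\sqsupseteq R_bI$.*
2. *$J\succ J^-$ for all ports $J^-\Subset J$.*
3. *Let $0<c<\min(1,x)$ and $x<y+c$. Put*
$$Q=I_b(y+c,\,x-c),\qquad P=\Big[bf\Big(\frac c{1+y}\Big),\ bf\Big(\frac c{1+x-c}\Big)\Big].$$
*Then $I\sqsupseteq(Q,\bar P)$ and $(Q,\bar P)\sqsupseteq I$.*
4. *If $x<1$, then $I\sqsupseteq\bar I$.*

*Proof.* 1) Use a *relay*, that is, one channel of bandwidth $b$ with an input player of SNR $x$ and an output player of SNR $y$. The input player's value lies in $I$. So it is present if its outside value is below $I$, and absent if that value is above $I$. The output value is then, respectively, the bottom or the top of $R_bI$.

2) Choose $M$ with $J^-\Subset M\Subset J$. By continuity, choose $M'\Subset R_\beta M$ with $R_\beta M'\Supset J^-$. Connect two relays in series. The first has intervals $M$ and $R_\beta M$ for a first and a middle player. The second has intervals $M'$ and $R_\beta M'$ for the middle and the output player.

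The middle player uses the second relay exactly when the first player is present. So the output reads 0 if the first player is present, and 1 otherwise. The first player's value always lies in $M$. Taking it as the input player proves the claim.

We call this circuit a *buffer* for $J$. Below, buffers serve as second channels of inner players.

3) Take a channel of bandwidth $b$ with players $1,2,3$ of SNRs $x/N$, $(y+c)/N$ and $c/N$, where $N=1-c$. Their values on this channel, when one other player is present, are as follows.

| Player | Interval | Value is the top against | Value is the bottom against |
|---|---|---|---|
| 1 | $I$ | player 3 | player 2 |
| 2 | $Q$ | player 3 | player 1 |
| 3 | $P$ | player 1 | player 2 |

Against no other player the value is above the interval, and against both it is below.

*Splitting.* Let player 1 be the input, and give players 2 and 3 buffers for $Q$ and $P$. In a stable placement, player 2 is on the channel exactly when player 1 is not. Player 3 is on it exactly when player 2 is not. So the set of occupants is $\{1,3\}$ or $\{2\}$, and in both cases the value to player 1 lies in $I$.

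Input 0 therefore gives $\{1,3\}$. Player 2 is then in its buffer and player 3 is not, so the outputs read 0 on the shrunken copies of $Q$ and $\bar P$. Input 1 gives $\{2\}$ and the opposite readings. Both placements are stable.

*Merging.* Let players 2 and 3 be inputs, and give player 1 a buffer for $I$. In a stable placement, player 1 is on the channel exactly when player 2 is not. Hence the value to player 3 lies in $P$.

On input 0, the outside value of player 3 is above $P$, so it is absent. The value to player 2 is then at least the bottom of $Q$, so player 2 is present. Player 1 is in its buffer, and the output reads 0.

On input 1, player 3 is present. The value to player 2 is then at most the top of $Q$, so player 2 is absent. Player 1 is present, and the output reads 1. Again both placements are stable.

4) Delete the port $Q$ from $I\sqsupseteq(Q,\bar P)$ and let $c\uparrow x$. Then $P\to I$. ∎

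**Lemma 2 (Replacement).** *Let $\Phi$ be one of the maps $I\mapsto R_bI$, $I\mapsto(Q,\bar P)$ with $c$ fixed, or $I\mapsto\bar I$, on its domain in Lemma 1. In any relation $\succ$, on either side, $\Phi(I)$ may be replaced by $I$.*

*Proof.* Each $\Phi$ is continuous on an open domain, where $I\sqsupseteq\Phi(I)$ and $\Phi(I)\sqsupseteq I$.

Suppose $\Phi(I)$ occurs on the left. The relation still holds with some componentwise smaller list $\mathbf J\Subset\Phi(I)$ in its place. By continuity, $\mathbf J\Subset\Phi(I^-)$ for some $I^-\Subset I$. Thus $I\succ\mathbf J$, and we compose.

Suppose $\Phi(I)$ occurs on the right. The relation still holds with some $\mathbf J\Supset\Phi(I)$. Then $\mathbf J\Supset\Phi(I^+)$ for some $I^+\Supset I$. Thus $\mathbf J\succ I$, and we compose. ∎

In particular, $I$ and $R_bI$ are interchangeable in all relations.

### Step 3: Cutting an interval into pieces

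Let $I=I_b(x,y)$ with $x<y$, and put $q=x+y$. Given a partition $0=t_0<\dots<t_m=x$ with steps $c_i=t_i-t_{i-1}<1$, define the *pieces*
$$P_i=\Big[bf\Big(\frac{c_i}{1+q-t_i}\Big),\ bf\Big(\frac{c_i}{1+t_{i-1}}\Big)\Big].\tag{8}$$

**Lemma 3.** *In any relation, on either side, $(P_1,\dots,P_m)$ may be replaced by $I$ or by $\bar I$.*

*Proof.* Each piece has top less than $bf(1)$. By Lemma 2, it may be barred or unbarred at will.

Put $I^{(i)}=I_b(t_i,q-t_i)$, so that $I^{(1)}=P_1$ and $I^{(m)}=I$. For $i\ge2$, part 3 of Lemma 1 applies to $I^{(i)}$ with $c=c_i$. It has $Q=R_bI^{(i-1)}$ and $P=P_i$. By Lemma 2, the pair $(I^{(i-1)},P_i)$ may be replaced by $I^{(i)}$.

Induction gives $I$. The same argument with all bars reversed gives $\bar I$. ∎

### Step 4: Exchanging small pieces

This step uses both bandwidths.

**Lemma 4.** *Let $T\subset(0,\infty)$ be compact. Let $W,W'$ be intervals such that $r=r(W)$ and $r'=r(W')$ lie in $T$ and*
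$$\Lambda(W)=\Lambda(W')=\beta^{-2n}f(r)f(r').$$
*For large $n$, some composition of the maps $R_1$ and $R_\beta$ takes $W$ to an interval whose endpoints are $1+O(\beta^{-n})$ times those of $W'$. The threshold on $n$ and the implied constant depend only on $f$, $\beta$ and $T$.*

*Proof.* Let $X=1+\max T$. On $(0,2X]$, the function $\gamma f'/f$ is bounded above and away from zero, and $\gamma\rho'/\rho$ is bounded. So $f$, $f^{-1}$ and $\rho$ increase small relative errors by at most a constant factor. Near zero, both $f(\gamma)$ and $\rho(\gamma)$ equal $\gamma(1+O(\gamma))$.

By the mean value theorem, for $x\le2X$ and $y\le1$,
$$\operatorname{length}I_b(x,y)=b\,\rho(x)\,y\,(1+O(y)).\tag{9}$$
Call length divided by top the *relative width*. It increases with $y$. By (9), it is comparable to $y$ when either of them is small.

*One shift.* Let $I$ have top at most $f(X)$ and small relative width $w$. Let $\{b,b'\}=\{1,\beta\}$ and write $I=I_b(x,y)$, so that $x\le X$ and $y=O(w)$. Then $R_{b'}R_bI=I_{b'}(x',y')$, where
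$$y'=\varphi(y),\qquad \frac{y'}{1+x'}=\varphi\Big(\frac y{1+x}\Big),\qquad \varphi(v)=f^{-1}\Big(\frac b{b'}f(v)\Big).$$
Near zero, $\varphi$ is $C^2$, with $\varphi(0)=0$ and $\varphi'(0)=b/b'$. Hence $y'=(b/b')y(1+O(w))$ and $v\varphi'(v)/\varphi(v)=1+O(v)$. It follows that
$$\log(1+x')=\int_{y/(1+x)}^y\frac{\varphi'(v)}{\varphi(v)}\,dv=(1+O(w))\log(1+x).$$
So $x'=x(1+O(w))$, uniformly for $0<x\le X$. By (9), the map $R_{b'}R_b$ multiplies the top by $(b'/b)(1+O(w))$ and the length by $1+O(w)$. We can thus shift a narrow interval up or down by a factor $\beta$, almost without changing its length.

*The route.* Put $\varepsilon=\beta^{-n}$ and $\ell=\varepsilon^2f(r)f(r')$. In the list below, $\approx$ means equality up to a factor $1+O(\varepsilon)$.

1. The top of $W$ is $\ell/\rho(r)$, so $W=I_1(y,x)$ with $y\approx\ell/\rho(r)$ and $x\approx r$. By (9), $R_1W$ has top $\approx f(r)$ and length $\approx\ell$.
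2. Shift down $n$ times. The result has top $\approx\varepsilon f(r)$ and length $\approx\ell$.
3. By (9), this interval is $I_1(x,y)$ with $x\approx\varepsilon f(r)$ and $y\approx\varepsilon f(r')$. Applying $R_1$ gives top $\approx\varepsilon f(r')$ and length $\approx\ell$.
4. Shift up $n$ times. The result has top $\approx f(r')$ and length $\approx\ell$.
5. By (9), this interval is $I_1(x,y)$ with $x\approx r'$ and $y\approx\ell/\rho(r')$. Applying $R_1$ gives endpoints $\approx$ those of $W'$.

It remains to justify the error in items 2 and 4. While the accumulated error factors lie in $[1/2,2]$, the successive relative widths are bounded by a constant times a geometric sequence with largest term $\varepsilon$. Their sum is therefore $O(\varepsilon)$. By induction on the number of shifts, for large $n$ the accumulated factors remain $1+O(\varepsilon)$ and all tops remain below $f(X)$. ∎

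### Step 5: Matching the pieces

Call the $I_i$ *sources* and the $J_j$ *targets*. Shrink each source and enlarge each target slightly at both ends. Do this so that the inequality between the total worths still holds and each interval has $x\ne y$.

It suffices to convert the sources into lists that converge to the enlarged targets, since these lists eventually contain the original targets. By Lemma 2 and the continuity of $R_b$, we may assume $x<y$ for every interval.

For a source $I_b(x,y)$, put $q=x+y$ and
$$V(t)=\Big[\frac b{1+q-t},\ \frac b{1+t}\Big],\qquad 0\le t\le x.$$
The piece (8) from $t$ to $t+c$ has endpoints $1+O(c)$ times those of $cV(t)$. By (1), the worth of the source is $\int_0^x\Lambda(V(t))\,dt$. Define $V'(t')$, for $0\le t'\le x'$, in the same way for each target $I_{b'}(x',y')$.

Fix $\theta>1$ close to 1. Obtain $U(t)$ from $V(t)$ by multiplying the bottom by $\theta$ and dividing the top by $\theta$. Obtain $U'(t')$ from $V'(t')$ by the opposite changes. If $\theta$ is close enough to 1, all the numbers $r(U(t))$ and $r(U'(t'))$ lie in one compact set $T\subset(0,\infty)$, and
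$$\sum_{\text{sources}}\int_0^x\Lambda(U(t))\,dt>\sum_{\text{targets}}\int_0^{x'}\Lambda(U'(t'))\,dt'.\tag{10}$$

Let $n$ be large. Start at position $0$ in the first source and in the first target. At positions $t$ and $t'$, define the steps $c$ and $c'$ by
$$c\,\Lambda(U(t))=c'\Lambda(U'(t'))=\beta^{-2n}f\big(r(U(t))\big)\,f\big(r(U'(t'))\big).\tag{11}$$
Both steps are of order $\beta^{-2n}$. Proceed as follows.

- If $t+c>x$, abandon the rest of this source and pass to position $0$ of the next one.
- Otherwise, match the source piece from $t$ to $t+c$ with the target piece from $t'$ to $t'+c'$, and advance both positions.
- When $t'$ reaches or exceeds $x'$, pass to position $0$ of the next target.

Stop when the sources or the targets are exhausted. By (11), the Riemann sums accumulated on the two sides are equal. By (10), for large $n$ the targets are exhausted first.

Consider a matched pair of pieces $P,P'$. For large $n$ we have $P\Supset cU(t)$, so $P\succ cU(t)$ by Lemma 1. Since $\Lambda(cU)=c\Lambda(U)$, Lemma 4 applies to $cU(t)$ and $c'U'(t')$. By Lemma 2, $P\succ\widetilde W$, where $\widetilde W$ has endpoints $1+O(\beta^{-n})$ times those of $c'U'(t')$. As $\theta$ is fixed, $\widetilde W\supseteq P'$ for large $n$, uniformly over the pairs. Hence $P\succ P'$.

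Place these circuits side by side. Cut the unused parts of the sources into pieces, and add them as unused left ports. By Lemma 3, we may reassemble the pieces on both sides, with any desired bars.

On the left we obtain the sources. On the right we obtain the intervals $I_{b'}(x'+\delta_n,\,y'-\delta_n)$, where $\delta_n=O(\beta^{-2n})$ is the overshoot in the target concerned. They converge to the enlarged targets, as required. ∎

## Appendix C: Proof of Theorem 2

This appendix builds a finite set of logic gates and then reduces from satisfiability.

*Amplification.* Take $I$ and $J$ as in (2). Choose $D\in\mathcal I_1$ with $E_1(D)<E_b(I)-E_{b'}(J)$. Proposition 3 gives $I\succ(J,D)$, and hence $I\succ(I,D)$. Composing this relation with itself gives $I\succ(D,\dots,D)$ for any number of copies.

By Proposition 3 again, $I\succ\mathbf Y$ for every finite list of ports $\mathbf Y$. In particular, we have an identity gate $I\succ I$, a negation gate $I\succ\bar I$ and a copying gate $I\succ(I,I)$.

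*Disjunction.* Take a channel of bandwidth 1 with three players of SNR 1. Two of them are inputs, with port $M\Supset[f(1/3),f(1)]$. Each is present exactly when its own input reads 0. The third player has a buffer for $[f(1/3),f(1/2)]$, with some output port $Z$. It moves to the buffer exactly when both other players are present. So the output reads the disjunction of the two input bits.

Choose $m$ with $mE_1(Z)>E_b(I)$, and use $m$ copies of this circuit. Feed them from two circuits $I\succ(M,\dots,M)$, and collect their outputs with $(Z,\dots,Z)\succ I$. By the composition argument of Appendix B, the result is a disjunction gate with all ports equal to $I$. It has a unique stable placement for each pair of input bits, and it satisfies (b).

*Reduction.* Let $\mathcal A$ consist of $0$ and the SNRs in these four gates. Consider a Boolean network made of the gates, possibly with feedback. Represent each wire by identifying an output player with an input player. Insert identity gates so that no wire joins a gate to itself. This gives a sparse game whose size is linear in that of the network.

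At a pure NE, every wire carries a bit by (b), and these bits satisfy the gate equations by (a). Conversely, given a solution of the equations, put each gate in the corresponding placement. Every player is an input or inner player of exactly one gate, so the profile is a pure NE.

Given a Boolean formula $\psi(z_1,\dots,z_n)$, use the network
$$z_i=z_i\quad(1\le i\le n),\qquad w=\neg\big(w\vee\psi(z_1,\dots,z_n)\big).$$
It has a solution exactly when $\psi$ is satisfiable. This proves NP-hardness.

In a sparse game with SNRs in $\mathcal A$, only finitely many channel values can occur, and their order is a fixed finite table. A proposed NE can therefore be checked in polynomial time. ∎

## References

[1] S. M. Perlaza, S. Lasaulce, and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," *EURASIP J. Wireless Commun. Netw.*, 2013:15, 2013; arXiv:1112.1895.

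[2] S. M. Perlaza, E. V. Belmega, S. Lasaulce, and M. Debbah, "On the base station selection and base station sharing in self-configuring networks," in *Proc. VALUETOOLS*, 2009.

[3] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[4] G. D. Forney and G. Ungerboeck, "Modulation and coding for linear Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, vol. 37, 2012.

[6] T. Harks and M. Klimm, "Congestion games with variable demands," *Math. Oper. Res.*, vol. 41, 2016.

[7] M. Gairing and M. Klimm, "Congestion games with player-specific costs revisited," in *Proc. SAGT*, 2013.

[8] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, vol. 39, 2014.

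[9] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games Econ. Behav.*, vol. 13, 1996.

[10] V. Gusev, A. Nesterov, M. Reshetov, and A. Suzdaltsev, "The existence of a pure-strategy Nash equilibrium in a discrete ponds dilemma," *Games Econ. Behav.*, 2024.

[11] R. Xu et al., "PPA-Game: Characterizing and learning competitive dynamics among online content creators," in *Proc. ACM KDD*, 2025.

[12] G. Siialov, A. Suzdaltsev, and I. Zhukov, "Congestion games with resource-dependent weights and weight-scaled payoff functions," arXiv:2612.37137, 2026.

[13] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, 1991.

[14] E. H. Lieb and J. Yngvason, "The physics and mathematics of the second law of thermodynamics," *Phys. Rep.*, vol. 310, 1999.
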